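# Exact minimax constants for widely orthant dependent samples, application to the optimal hazard estimator

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, with exact asymptotic constants, how accurately a hazard function or a density can be estimated from identically distributed widely orthant dependent (WOD) observations. We assume that the dominating coefficient is subexponential and that, near the points of estimation, the density is Hölder of known order and the distribution function stays away from 0 and 1. The answer is given by the Landau–Kolmogorov inequality. We obtain it for the pointwise error at high confidence, for the expected uniform error on a compact interval and, when the coefficient is polynomial, for complete convergence along individual sequences. We also characterize the pointwise accuracies that one estimator can attain in finitely many models at once. Ignorance of the Hölder constant or of the dominating coefficient costs an explicit bounded factor, while ignorance of both has no bounded cost. For densities with a bounded second derivative, the suitably tuned rectangular kernel is asymptotically minimax at a point among all estimators. The Epanechnikov and Gaussian kernels are not.

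**Keywords:** Widely orthant dependent, hazard function, kernel estimator, complete convergence, exact minimax constant, adaptation.

**2020 Mathematics Subject Classification:** 62G07, 62C20, 60E15, 60F15.

## 1 Introduction

The hazard function measures the instantaneous risk of failure, and its kernel estimation goes back to Watson and Leadbetter (1964). Let $X_1,\dots,X_n$ have a common distribution function $F$ with density $f$. The kernel density estimator (Rosenblatt, 1956) and the empirical distribution function are

$$\tilde f_n(x)=\frac1{nh_n}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big),\qquad F_n(x)=\frac1n\sum_{i=1}^n\mathbb I(X_i\le x),\tag{1.1}$$

and the hazard $H=f/(1-F)$ is estimated by

$$\tilde H_n(x)=\frac{\tilde f_n(x)}{1-F_n(x)}.\tag{1.2}$$

The sample is WOD with coefficient $g\ge1$ if, for all real $x_1,\dots,x_n$,

$$\mathbb P\Big(\bigcap_i\{X_i>x_i\}\Big)\le g\prod_i(1-F(x_i)),\qquad \mathbb P\Big(\bigcap_i\{X_i\le x_i\}\Big)\le g\prod_iF(x_i).\tag{1.3}$$

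We write $\mathcal W_n(F,g)$ for the set of such laws with all marginals $F$. This set is convex, and (1.3) passes to subvectors. A sequence is WOD with dominating coefficients $g(n)$ if its first $n$ terms satisfy (1.3) with $g=g(n)$ for every $n$ (Wang, Wang and Gao, 2013). The case $g\equiv1$ is negative orthant dependence. Following Hsu and Robbins (1947), an error bound holds *completely* if the probabilities of violating it are summable in $n$.

Convergence rates of density and hazard estimators under WOD were studied by Li, Zhou and Liu (2018), Shen, Tao and Wang (2020) and Wu and Wang (2022). Our starting point is the paper of Zeblah and Benaissa. For twice differentiable $f$ and $g(n)=O(n^\delta)$, it states a complete convergence rate for (1.2) that is at best $n^{-1/3}(\log n)^c$ with $c>1/3$. It requires the kernel to be a monotone density. No such density exists on the whole line, so we use kernels of bounded variation.

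These works bound the error of particular estimators. We ask what the best possible error is, which estimator attains it, and what must be known in order to attain it.

The answers involve one constant. Fix $\beta>0$ and put $\ell=\lceil\beta\rceil-1$ and $a=1/(\beta+1)$. For an interval $I$ let

$$[f]_{\beta,I}=\sup_{y\ne z\in I}\frac{|f^{(\ell)}(y)-f^{(\ell)}(z)|}{|y-z|^{\beta-\ell}},$$

and define

$$C_\beta=\sup\{\varphi'(0):\|\varphi\|_\infty\le1,\ [\varphi']_{\beta,\mathbb R}\le1\},\qquad \Omega(M,d)=C_\beta M^ad^{1-a}.\tag{1.4}$$

For integer $\beta$, Kolmogorov (1939) proved that

$$C_\beta=\kappa_\beta\,\kappa_{\beta+1}^{-\beta/(\beta+1)},\qquad \kappa_r=\frac4\pi\sum_{j\ge0}\Big(\frac{(-1)^j}{2j+1}\Big)^{r+1}.$$

In particular $C_1=\sqrt2$ and $C_2=(9/8)^{1/3}$.

Here is a special case of our results. Suppose that $g(n)\le n^\delta$ and that, near $x$, $|f''|\le M$ and $F$ stays away from 0 and 1. Then some estimator satisfies

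$$|\hat H_n(x)-H(x)|\le c\left(\frac{9M(1+\delta)F(x)}{4(1-F(x))^2}\,\frac{\log n}{n}\right)^{1/3}\quad\text{completely}\tag{1.5}$$

for every $c>1$. For $c<1$, every estimator fails (1.5) along some fixed WOD sequence with a fixed marginal. When $\delta=0$, that sequence can be taken strictly stationary.

The proofs show that WOD sampling acts like an arbitrary bounded error in $F$, of size $\{2F(1-F)\log(g/\alpha)/n\}^{1/2}$ at confidence $1-\alpha$. The main step is Lemma 2.4. It reproduces any local perturbation of slightly smaller size in a sample that satisfies (1.3) exactly and keeps the marginal $F$, even when $g=1$.

For independent data, exact uniform-norm constants and their link with optimal recovery are due to Korostelev (1993), Donoho (1994) and Korostelev and Nussbaum (1999). There the extremal problem has an $L^2$ constraint and the rate exponent is $\beta/(2\beta+1)$. Here the constraint is uniform, as in the numerical differentiation problem of Stechkin (1967), and the exponent is $\beta/(2\beta+2)$. Comparing models in pairs follows the idea of the between-class modulus of Cai and Low (2005). Our impossibility result for adaptation is a statistical analogue of Bakushinskii (1984).

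Section 2 contains the lemmas and Section 3 the theorems. Throughout, $s(p)=\sqrt{p(1-p)}$.

## 2 Some lemmas

The first lemma is a routine consequence of the exponential moment bound for WOD variables. Theorem 3.5 will show that its leading term is exact for kernel sums.

**Lemma 2.1.** *Let $F$ be continuous, let $\mathbb P\in\mathcal W_n(F,g)$, and let $u$ have finite total variation $V$. Put $\sigma=\int s(F)\,|du|$. For every $y>0$,*

$$\mathbb P\Big(\Big|\frac1n\sum_{i=1}^nu(X_i)-\mathbb Eu(X_1)\Big|>\sigma\sqrt{\frac{2y}n}+\frac{Vy}{3n}\Big)\le4ge^{-y}.$$

*Proof.* Suppose first that $u$ is monotone. Integrating (1.3) over level sets gives $\mathbb E\exp\{\lambda\sum_iu(X_i)\}\le g(\mathbb Ee^{\lambda u(X_1)})^n$ for all real $\lambda$. Minkowski's inequality gives $\operatorname{Var}u(X_1)\le\sigma^2$, and $|u-\mathbb Eu(X_1)|\le V$. The usual proof of Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Chapter 2) now gives the assertion with $2g$ in place of $4g$. In general, apply this to the two parts of the Jordan decomposition of $u$, whose values of $\sigma$ and $V$ add. $\square$

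**Lemma 2.2.** *Let $0<\eta<1$.*

*(i) There is $T$ with the following property. If $[\varphi']_{\beta,[-T,T]}\le1$ and every closed subinterval of $[-T,T]$ of length $1/T$ contains a point where $|\varphi|\le1$, then $|\varphi'(0)|\le(1+\eta)C_\beta$ and $|\varphi(0)|\le2$.*

*(ii) There are $\tau\in(0,1)$ and an odd, smooth, compactly supported $\varphi$ with $|\varphi|\le1$ and $\varphi'(0)\ge(1-\eta)C_\beta$ such that*

$$\Phi(y)=\sum_{l\ge1}\omega_lh_l^{\beta+1}\varphi(y/h_l)\quad\text{satisfies}\quad[\Phi']_{\beta,\mathbb R}\le1$$

*whenever $|\omega_l|\le1$ and $0<h_{l+1}\le\tau h_l$. In particular $[\varphi']_{\beta,\mathbb R}\le1$.*

*Proof.* (i) Such a $\varphi$ differs from its Taylor polynomial of degree $\ell+1$ at 0 by $O(|y|^{\beta+1})$. For large $T$, this polynomial is bounded at $\ell+2$ well separated points of $[0,1]$, so its coefficients are bounded. By the Arzelà–Ascoli theorem, counterexamples with $T\to\infty$ would have a subsequence converging locally in $C^{\ell+1}$ to a function admissible in (1.4). This is a contradiction.

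The same Taylor argument bounds the derivatives of order at most $\ell+1$ of all functions admissible in (1.4). In particular $C_\beta<\infty$.

(ii) Take a nearly extremal function in (1.4), pass to its odd part, and mollify with a narrow even probability density. These operations preserve the constraints. Let $0\le\chi\le1$ be smooth and even, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. By Leibniz's rule and the derivative bounds, multiplication by $\chi(\cdot/R)$ increases the seminorm by $o(1)$ as $R\to\infty$. After normalization we have a smooth, odd, compactly supported, nearly extremal $\varphi$.

If $\beta$ is an integer, we also arrange that $\varphi^{(\beta+1)}(0)=0$. Let $v^{(\beta+1)}=\varphi^{(\beta+1)}\chi(\cdot/t)$, with $v^{(k)}(0)=0$ for $k\le\beta$. These lower derivatives are $O(t)$ on $[-2,2]$. Hence $\varphi-\chi v$ is odd, has the same first derivative at 0 and a vanishing derivative of order $\beta+1$ there, and satisfies both constraints up to $O(t)$. Take $t$ small and normalize again.

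Now put

$$D(y,z)=\frac{|\varphi^{(\ell+1)}(y)-\varphi^{(\ell+1)}(z)|}{|y-z|^{\beta-\ell}},\qquad R=\max(|y|,|z|).$$

For some $C,\theta>0$ we have $D\le\min(1,CR^\theta,CR^{-\theta})$. For small $R$ this follows from smoothness and the preceding paragraph, and for large $R$ from compact support. The corresponding quotient for $\Phi$ is at most $\sum_lD(y/h_l,z/h_l)$. At most one of the numbers $R/h_l$ lies in $(\tau^{1/2},\tau^{-1/2})$, so this sum is at most $1+O(\tau^{\theta/2})$. Take $\tau$ small and normalize once more. $\square$

The lower bounds use one-dimensional Latin hypercube samples (McKay, Beckman and Conover, 1979). Let $\pi$ be a uniform permutation of $\{1,\dots,n\}$ and let the $U_i$ be uniform on $[0,1)$, all independent. Put $W_i=(\pi(i)-U_i)/n$. For a continuous distribution function $G$, let $Q_n(G)$ be the law of $(G^{-1}(W_i))_{i\le n}$. Its marginals are $G$, and

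$$\|F_n-G\|_\infty\le1/n\qquad Q_n(G)\text{-almost surely}.\tag{2.1}$$

**Lemma 2.3.** *For $t_1,\dots,t_n\in[0,1]$,*

$$\mathbb P(W_i\le t_i\text{ for all }i)\le\Big(\prod_it_i\Big)\exp\Big\{-\frac1n\sum_{i<k}\Big(\frac1{\max(t_i,t_k)+1/n}-1\Big)_+\Big\}.$$

*Proof.* The event says that $\pi(i)\le N_i:=\lfloor nt_i+U_i\rfloor$ for all $i$. The $N_i$ are independent, with $\mathbb EN_i=nt_i$ and $N_i\le\min(n,nt_i+1)$. Condition on them and order them as $N_{(1)}\le\dots\le N_{(n)}$. The conditional probability is

$$\prod_{k=1}^n\frac{(N_{(k)}-k+1)_+}{n-k+1}.$$

It vanishes if $N_{(1)}=0$. For $1\le N\le n$,

$$\frac{(N-k+1)_+}{n-k+1}=\frac Nn\Big(1-\frac{k-1}{n-k+1}\Big(\frac nN-1\Big)\Big)_+\le\frac Nn\exp\Big\{-\frac{k-1}n\Big(\frac nN-1\Big)\Big\}.$$

The exponents add up to $-n^{-1}\sum_{i<k}(n/\max(N_i,N_k)-1)$. Insert the upper bounds for the $N_i$ in this sum and take expectations. $\square$

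Thus $Q_n(G)$ satisfies the orthant inequalities with room to spare. The next lemma uses that room to randomize $G$.

**Lemma 2.4.** *For $p_0\in(0,1/2)$ and $\eta\in(0,1)$ there are $\eta_0>0$ and $L_0\ge1$ such that the following holds. Let $g\ge1$, $0<q\le1/2$ and $m\ge1$ satisfy*

$$L_0\le L:=\log(gm/q)\le\eta_0n.$$

*Let $F$ be a continuous distribution function. Let $I_1,\dots,I_m$ be disjoint intervals with $|F-p_j|\le\eta_0$ on $I_j$, where $p_j\in[p_0,1-p_0]$. Let $\psi_j$ vanish outside $I_j$, let $F\pm\psi_j$ be continuous distribution functions, and suppose that*

$$\|\psi_j\|_\infty\le(1-\eta)s(p_j)\sqrt{2L/n}.$$

*Then*

$$\frac1m\sum_{j=1}^m\Big[q\,Q_n(F+\psi_j)+(1-q)\,Q_n\Big(F-\frac q{1-q}\psi_j\Big)\Big]\in\mathcal W_n(F,g).\tag{2.2}$$

*Proof.* The mixture is $\mathbb EQ_n(G)$ with $G=F+\xi\psi_j$. Here $j$ is uniform, and $\xi$ is independent of $j$ and equals 1 with probability $q$ and $-q/(1-q)$ otherwise. We have $|\xi|\le1$, $\mathbb E\xi=0$ and $\mathbb E\xi^2\le2q$. In particular the marginals are $F$.

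Consider a lower orthant with thresholds $x_i$. We may assume that every $F(x_i)>0$. Let $k_j$ be the number of thresholds in $I_j$, and put

$$t_j^2=\frac{k_j(k_j-1)}n\,\frac{1-p_j}{p_j},\qquad t^2=\sum_jt_j^2,\qquad z=\sqrt{2L},\qquad c=1-\frac\eta2,\qquad c'=1-\frac\eta4.$$

On $I_j$, every possible $G$ satisfies $G+1/n\le p_j+2\eta_0+\sqrt{\eta_0}$. Apply Lemma 2.3, keeping only the pairs of thresholds that lie in the same $I_j$. For small $\eta_0$ this gives

$$Q_n(G)(X_i\le x_i\text{ for all }i)\le e^{-c't^2/2}\prod_iG(x_i).\tag{2.3}$$

Let $B_j=\sup_{I_j}|\psi_j|/F$. For small $\eta_0$ we have $\sqrt{k_j(k_j-1)}\,B_j\le czt_j$. The polynomial

$$\xi\longmapsto\prod_{i:\,x_i\in I_j}\Big(1+\xi\frac{\psi_j(x_i)}{F(x_i)}\Big)$$

equals 1 at 0. On $[-1,1]$ its second derivative is bounded by

$$k_j(k_j-1)B_j^2(1+B_j)^{k_j-2}\le z^2t_j^2e^{czt_j}.$$

Taylor's formula, together with $zt_j\le(z^2+t^2)/2$ and $q/m=ge^{-L}$, yields

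$$\mathbb E\prod_i\frac{G(x_i)}{F(x_i)}\le1+\frac qm\sum_jz^2t_j^2e^{czt_j}\le1+2gLe^{-(1-c)L}\,t^2e^{ct^2/2}.$$

Choose $L_0$ so that $2Le^{-(1-c)L}\le(c'-c)/2$ for $L\ge L_0$. The last expression is then at most

$$ge^{ct^2/2}\big(1+(c'-c)t^2/2\big)\le ge^{c't^2/2}.$$

With (2.3), this proves the lower orthant inequality. Since $(1-W_i)_i$ has the same law as $(W_i)_i$, the upper orthant inequality follows on replacing $F,G,p_j$ by $1-F,1-G,1-p_j$. $\square$

## 3 Main Results and Proofs

Fix $p_0\in(0,1/2)$, a compact interval $J$, and a point $x$ in its interior. We use the following assumptions.

**(H₁)** $F\in\mathcal F(M)$, where $M>0$. This means that $F$ has a density with $[f]_{\beta,J}\le M$, and $p_0\le F\le1-p_0$ on $J$.

**(H₂)** The coefficients $g_n\ge1$ and the levels $\alpha_n\in(0,1/6]$ satisfy $L_n:=\log(g_n/\alpha_n)\to\infty$ and $L_n=o(n)$. We put $d_n=\sqrt{2L_n/n}$.

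By the Taylor argument of Lemma 2.2, the densities in $\mathcal F(M)$ are uniformly bounded on $J$. We measure the error by

$$\Lambda_x=\frac{|\hat H_n(x)-H(x)|}{w(F(x))},\qquad w(p)=\frac{s(p)^{1-a}}{1-p}.$$

All results also hold for estimating $f$, with the same proofs, after deleting the factor $1/(1-p)$.

A *model* is a triple $(M,(g_n),(\alpha_n))$ satisfying (H₂). An estimator has *radius* $\rho$ in the model, at sample size $n$, if

$$\mathbb P(\Lambda_x>\rho)\le\alpha_n\quad\text{for all }F\in\mathcal F(M)\text{ and }\mathbb P\in\mathcal W_n(F,g_n).$$

When several models are compared, we suppress $n$ and write $M_i,g_i,\alpha_i,L_i,d_i$ for the $i$th one.

For the lower bounds, fix any $p\in(p_0,1-p_0)$. Let $F_0$ be an absolutely continuous distribution function with $F_0(x)=p$ which, on $J$, has constant positive density and satisfies $p_0<F_0<1-p_0$.

**Theorem 3.1.** *Fix finitely many models and $\varepsilon\in(0,1)$. For all sufficiently large $n$, the following holds for all positive numbers $\rho_i$.*

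*(i) If*

$$\rho_i+\rho_j\ge(1+\varepsilon)\,\Omega(M_i+M_j,\ d_i+d_j)\quad\text{for all }i,j,\text{ including }i=j,\tag{3.1}$$

*then one estimator has radius $\rho_i$ in the $i$th model for every $i$.*

*(ii) If $\rho_i+\rho_j\le(1-\varepsilon)\,\Omega(M_i+M_j,d_i+d_j)$ for some $i,j$, then no such estimator exists, even if it is known that $F(x)=p$.*

*Proof.* Let $\eta>0$ be small in terms of $\varepsilon$, and write $\Omega_{ij}=\Omega(M_i+M_j,d_i+d_j)$.

(i) Take $T$ from Lemma 2.2(i) and an integer $N\ge T/s(p_0)^a$. Put

$$h_{ij}=\Big(\frac{d_i+d_j}{M_i+M_j}\Big)^a,\qquad\Gamma=\bigcup_{i,j}\{x+kh_{ij}/N:\ k\in\mathbb Z,\ |k|\le N^2\}.$$

The grid $\Gamma$ has bounded cardinality and shrinks to $x$. Say that a pair $(F,i)$ *fits* if $F\in\mathcal F(M_i)$ and

$$|F_n(y)-F(y)|\le(1+\eta)s(F(y))\,d_i\qquad\text{for all }y\in\Gamma.\tag{3.2}$$

Apply Lemma 2.1 to indicators of half-lines. For large $n$, the true pair fails to fit with probability at most

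$$4|\Gamma|\,g_i\,e^{-(1+\eta)L_i}\le\alpha_i.\tag{3.3}$$

Suppose that $(F,i)$ and $(G,j)$ both fit. Then $F-G=O(d_i+d_j)$ on $\Gamma$, and both densities are bounded. Hence, for large $n$,

$$|F-G|\le A:=(1+2\eta)s(F(x))(d_i+d_j)\quad\text{on }\Gamma.$$

Let $h=(A/(M_i+M_j))^a$, so that $s(p_0)^a\le h/h_{ij}\le1$. Lemma 2.2(i) applies to $u\mapsto(F-G)(x+hu)/A$ and gives

$$|F'(x)-G'(x)|\le(1+\eta)C_\beta(M_i+M_j)^aA^{1-a},\qquad|F(x)-G(x)|\le2A.$$

Since $A=o(\Omega_{ij})$, the two hazards satisfy

$$|H_F(x)-H_G(x)|\le(1+\varepsilon)\,\Omega_{ij}\min\{w(F(x)),w(G(x))\}.$$

By (3.1), the closed intervals with centre $H_F(x)$ and half-length $\rho_iw(F(x))$, taken over all fitting pairs, intersect pairwise. The supremum of their left endpoints therefore belongs to all of them. Let $\hat H_n(x)$ be this supremum, or 0 if nothing fits. It is measurable, because it depends only on the finitely valued vector $(F_n(y))_{y\in\Gamma}$. By (3.3) it has the required radii.

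(ii) Take $\varphi$ from Lemma 2.2(ii), and put

$$A_i=(1-\eta)s(p)d_i,\qquad A=A_i+A_j,\qquad h=\Big(\frac A{M_i+M_j}\Big)^a,\qquad\varphi_h(y)=\varphi\Big(\frac{y-x}h\Big).$$

Define

$$F^+=F_0+\frac{M_iA}{M_i+M_j}\varphi_h,\qquad F^-=F_0-\frac{M_jA}{M_i+M_j}\varphi_h,\qquad G=F^+-A_i\varphi_h=F^-+A_j\varphi_h.$$

Since $h\to0$ and $A/h\to0$, every $F_0+t\varphi_h$ with $|t|\le2A$ is a distribution function for large $n$. Moreover $F^+\in\mathcal F(M_i)$, $F^-\in\mathcal F(M_j)$ and $F^\pm(x)=p$. Their hazards at $x$ differ by

$$\frac{A\varphi'(0)}{h(1-p)}\ge(1-\eta)^2w(p)\,\Omega_{ij}>w(p)(\rho_i+\rho_j).\tag{3.4}$$

Apply Lemma 2.4 twice, with $\eta/2$ in place of $\eta$, with $m=1$, and with $q=3\alpha_i$ and $q=3\alpha_j$. We obtain $\mathbb P^+\in\mathcal W_n(F^+,g_i)$ and $\mathbb P^-\in\mathcal W_n(F^-,g_j)$ such that, as measures,

$$\mathbb P^+\ge3\alpha_iQ_n(G),\qquad\mathbb P^-\ge3\alpha_jQ_n(G).$$

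By (3.4), every value of an estimator violates at least one of the two error bounds. One of the violations has $Q_n(G)$-probability at least $1/2$. Its probability in the corresponding model is then at least $3/2$ times the permitted level. $\square$

This theorem gives both the minimax constant and the price of adaptation.

**Corollary 3.2.** *(i) In any model, the infimum $R_n$ of the attainable radii satisfies*

$$R_n\sim C_\beta\,M^{1/(\beta+1)}\Big(\frac{2\log(g_n/\alpha_n)}n\Big)^{\beta/(2\beta+2)}.$$

*(ii) For finitely many models, let $\Pi_n$ be the infimum of the factors $\Pi$ such that one estimator has, in each model, $\Pi$ times the minimax radius. Then*

$$\Pi_n\sim\max_{i,j}\frac{(M_i+M_j)^a(d_i+d_j)^{1-a}}{M_i^ad_i^{1-a}+M_j^ad_j^{1-a}}.\tag{3.5}$$

*With a common level $\alpha_n$, the supremum of $\limsup_n\Pi_n$ over finite families is $2^{\beta/(\beta+1)}$ when only $M$ varies, and $2^{1/(\beta+1)}$ when only $g_n$ varies. When both vary it is infinite, even for $\alpha_n=1/n$ and polynomial coefficients.*

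*Proof.* Part (i) and (3.5) follow from Theorem 3.1 and $\Omega(2M,2d)=2\Omega(M,d)$.

If the $d_i$ are equal, subadditivity of $t\mapsto t^a$ bounds the maximum in (3.5) by $2^{1-a}$. This value is approached as $M_1/M_2\to\infty$. If the $M_i$ are equal, the same argument gives $2^a$.

Finally, let $t>1$ and take $M_1/M_2=t^{1/a}$, $g_1=1$ and $g_2=n^\delta$, with $\delta$ chosen so that $d_2/d_1=t^{1/(1-a)}$. The maximum is then at least $t/2$. $\square$

In Theorem 3.1 the least favourable law changes with $n$. Complete convergence concerns one infinite sequence with one marginal, so it could conceivably allow a smaller constant. The next theorem rules this out.

**Theorem 3.3.** *Let $M>0$, $\delta\ge0$ and $r_n=\Omega\big(M,\sqrt{2(1+\delta)\log n/n}\big)$.*

*(i) There are estimators such that $\sum_n\mathbb P(\Lambda_x>cr_n)<\infty$ for every $c>1$ and every WOD sequence with common marginal in $\mathcal F(M)$ and $g(n)=O(n^\delta)$.*

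*(ii) For any estimators and any $c<1$, there is a WOD sequence with common marginal in $\mathcal F(M)$ and $g(n)\le n^\delta$ for all $n$, such that $\sum_n\mathbb P(\Lambda_x>cr_n)=\infty$. If $\delta=0$, it can be taken strictly stationary.*

*Proof.* (i) Apply Corollary 3.2(i) with $g_n=n^\delta\log n$ and $\alpha_n=1/(n\log^2n)$, for large $n$.

(ii) Let $\eta$ be small in terms of $c$, and take $\varphi,\tau$ from Lemma 2.2(ii). Fix an integer $N$ with

$$\frac N{N+2}\ge1-\eta,\qquad\frac\delta{N+1}<\frac{1+\delta-\eta}{N+2}.\tag{3.6}$$

*The marginals.* For integers $b_l$ put

$$\lambda_l=\frac{(1+\delta-\eta)\log b_l}{N+2},\qquad A_l=(1-\eta)s(p)\sqrt{2\lambda_l/b_l},\qquad h_l=(A_l/M)^a.$$

Choose $b_1$ large, and let $b_l$ grow so fast that $b_{l+1}\ge2b_l$, $h_{l+1}\le\tau h_l$ and $b_l^\eta\ge2^{l+1}$. For $\omega\in\{-1,1\}^{\mathbb N}$ define

$$\Delta_l(y)=A_l\,\varphi\Big(\frac{y-x}{h_l}\Big),\qquad F_\omega=F_0+\sum_l\omega_l\Delta_l.$$

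We have $A_l=Mh_l^{\beta+1}$ and $\sum_l\|\Delta_l'\|_\infty=O(h_1^\beta)$. Hence $F_\omega$ and $F_\omega\pm\Delta_l$ are distribution functions. By Lemma 2.2(ii), $F_\omega\in\mathcal F(M)$ and $F_\omega(x)=p$.

*The sequences.* Fix $\omega$ and $l$, and write $b=b_l$. Put $\gamma_k=b^{\delta/(N+1)}$ for $2\le k\le N+2$, and $\gamma_k=1$ for all other $k\ge1$. Concatenate independent blocks of length $b$, where the $k$th block has the law (2.2) with

$$m=1,\qquad F=F_\omega,\qquad\psi_1=-\omega_l\Delta_l,\qquad g=\gamma_k,\qquad q=q_k:=\gamma_ke^{-\lambda_l}.$$

For large $b_1$, Lemma 2.4 applies; in particular $q_k\le1/2$ by (3.6). The first $n$ terms have coefficient 1 if $n\le b$, and at most $b^\delta\le n^\delta$ otherwise.

If $\delta=0$, the blocks are identically distributed. In that case we delete an independent number of initial terms, uniform on $\{0,\dots,b-1\}$. This makes the sequence strictly stationary and, by convexity, keeps the coefficient 1.

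Call the resulting law $\mathbb P_{\omega,l}$, and let $\mathbb P_\omega=\sum_l2^{-l}\mathbb P_{\omega,l}$. This law has marginal $F_\omega$ and $g(n)\le n^\delta$, and it is strictly stationary if $\delta=0$.

*Divergence.* Let $\omega'$ be $\omega$ with its $l$th sign reversed, and let $Nb_l<n\le(N+1)b_l$. The first $n$ observations lie in the first $N+2$ blocks. These blocks all come from the component $Q_{b_l}(F_\omega-\omega_l\Delta_l)$ with probability

$$\prod_{k\le N+2}q_k=b_l^{-1+\eta},$$

and that component is the same for $\omega$ and $\omega'$. So the laws of the first $n$ observations under $\mathbb P_\omega$ and $\mathbb P_{\omega'}$ have a common part of mass $2^{-l}b_l^{-1+\eta}$.

For large $b_1$, (3.6) gives $(A_l/s(p))^2\ge(1-\eta)^5\,2(1+\delta)\log n/n$. The two hazards at $x$ therefore differ by

$$\frac{2A_l\varphi'(0)}{h_l(1-p)}\ge2(1-\eta)w(p)\,\Omega\big(M,A_l/s(p)\big)>2c\,w(p)\,r_n.$$

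Let $S_l(\omega)$ be the sum of $\mathbb P_\omega(\Lambda_x>cr_n)$ over this range of $n$. It follows that

$$S_l(\omega)+S_l(\omega')\ge2^{-l}b_l^\eta\ge2.$$

The construction is measurable in $\omega$. For independent fair signs, each event $\{S_l\ge1\}$ thus has probability at least $1/2$. By Fatou's lemma, some $\omega$ belongs to infinitely many of these events. The ranges of $n$ are disjoint, so the series diverges for this $\omega$. $\square$

Taking $\beta=2$ gives (1.5). We next treat the expected uniform error.

**Theorem 3.4.** *Let $I$ be a compact interval of positive length in the interior of $J$. If $g_n\ge1$ and $\log g_n=o(n)$, then*

$$\inf_{\hat H_n}\ \sup_{F\in\mathcal F(M)}\ \sup_{\mathbb P\in\mathcal W_n(F,g_n)}\mathbb E\sup_{y\in I}\Lambda_y\ \sim\ C_\beta\,M^{1/(\beta+1)}\left(\frac{2\log g_n+\frac{\log n}{\beta+1}}{n}\right)^{\beta/(2\beta+2)}.$$

*Proof.* Put $L=\log g_n+(a/2)\log n$, $d=\sqrt{2L/n}$ and $h=(d/M)^a$. The right side is $\Omega(M,d)$, and

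$$g_n/h=O(e^L),\qquad\log(g_n/h)\sim L.\tag{3.7}$$

*Upper bound.* Use the construction in Theorem 3.1(i) with $M_1=M_2=M$ and

$$d_1=d,\qquad d_2=\sqrt{2\beta+3}\,d,\qquad\rho_1=(1+\varepsilon)\Omega(M,d),\qquad\rho_2=2(1+\varepsilon)\Omega(M,d_2).$$

These numbers satisfy (3.1). Define fitting by (3.2) on the grid $\Gamma=J\cap(h/N)\mathbb Z$. The intersection argument uses only grid points within $O(h)$ of the point of estimation, so it applies uniformly at all points of $I$. It gives an estimator with $\sup_I\Lambda_y\le\rho_i$ whenever the true $F$ fits with index $i$.

By Lemma 2.1 and (3.7), the probabilities of not fitting with index 1 and index 2 are $o(1)$ and $O(1/n)$. Truncate the estimator to a fixed bounded interval containing all possible hazard values. Its risk is then at most

$$\rho_1+o(1)\rho_2+O(1/n)=(1+\varepsilon+o(1))\,\Omega(M,d).$$

*Lower bound.* Fix a small $\eta$ and an integer $\nu$, and take $\varphi$ from Lemma 2.2(ii). Choose $2\nu m$ points $y_k\in I$ with spacing $T'h$, where $T'$ is a large constant and $m\asymp1/h$. Put

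$$A_k=(1-\eta)s(F_0(y_k))\,d,\qquad\Delta_k(y)=A_k\,\varphi\Big(\frac{y-y_k}{(A_k/M)^a}\Big),\qquad F_\omega=F_0+\sum_k\omega_k\Delta_k,$$

with $\omega_k=\pm1$. Each $\Delta_k'$ has seminorm at most $M$. Also $\Delta_k$ is supported within $O(h)$ of $y_k$, and $\|\Delta_k^{(\ell+1)}\|_\infty=O(Mh^{\beta-\ell})$. For large $T'$, the Hölder quotient between points of different supports is therefore at most $M$. Hence $F_\omega\in\mathcal F(M)$ for large $n$.

Divide the points into $m$ consecutive groups of $2\nu$. Let $E_j$ and $E_j'$ be the two halves of the $j$th group, and put

$$\psi_j=\sum_{k\in E_j'}\omega_k\Delta_k-\sum_{k\in E_j}\omega_k\Delta_k.$$

By (3.7), Lemma 2.4 applies with $\eta/2$ and $q=1/2$. Thus the uniform mixture of the $2m$ laws $Q_n(F_\omega\pm\psi_j)$ belongs to $\mathcal W_n(F_\omega,g_n)$.

Give $\omega$ independent fair signs. The function $F_\omega+\psi_j$ does not depend on the signs in $E_j$, and $F_\omega-\psi_j$ does not depend on those in $E_j'$. So in each component of the mixture, $\nu$ of the signs are independent of the sample.

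Reversing $\omega_k$ changes the hazard at $y_k$ by at least $2(1-\eta)^2w(F_0(y_k))\Omega(M,d)$. Consequently, for every estimator, the event $\sup_I\Lambda_y\ge(1-\eta)^2\Omega(M,d)$ has average probability at least $1-2^{-\nu}$. Let $n\to\infty$, and then $\eta\to0$ and $\nu\to\infty$. $\square$

Finally we compute the exact worst-case error of the kernel estimator (1.2), under one more assumption.

**(H₃)** $K$ is a right-continuous probability density of finite total variation $V$, with $\int uK(u)\,du=0$, $\mu=\int u^2K(u)\,du<\infty$, and $|u|^3K(u)\to0$ as $|u|\to\infty$. The bandwidths satisfy $h_n\to0$ and $d_n/h_n\to0$.

**Theorem 3.5.** *Let $\beta=2$, and assume (H₂) and (H₃). Let $R_n(K,h_n)$ be the infimum of the numbers $R$ such that $\mathbb P(|\tilde H_n(x)-H(x)|>R)\le\alpha_n$ for all $F\in\mathcal F(M)$ with $F(x)=p$ and all $\mathbb P\in\mathcal W_n(F,g_n)$. Then*

$$R_n(K,h_n)\sim\frac1{1-p}\Big(\frac{Vs(p)d_n}{h_n}+\frac{M\mu h_n^2}2\Big).\tag{3.8}$$

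*The right side is minimized by $h_n^3=Vs(p)d_n/(M\mu)$. It then equals $(3V^2\mu)^{1/3}$ times the asymptotic minimax value $w(p)\Omega(M,d_n)$. We have $3V^2\mu\ge1$, with equality if and only if $K$ is uniform on an interval centred at 0.*

*Proof.* Write $h=h_n$ and $d=d_n$. Uniformly over the class, $\int s(F(x-hu))\,|dK|(u)\to Vs(p)$. Apply Lemma 2.1 twice with $y=L_n+\log8$. With probability at least $1-\alpha_n$,

$$|\tilde f_n(x)-\mathbb E\tilde f_n(x)|\le(1+o(1))Vs(p)d/h,\qquad F_n(x)=p+O(d).$$

Taylor's formula on $J$ and the tail conditions in (H₃) bound the bias by $(1+o(1))M\mu h^2/2$. Whenever $F_n(x)=p+O(d)$,

$$\tilde H_n(x)-H(x)=(1+o(1))\frac{\tilde f_n(x)-f(x)}{1-p}+O(d).\tag{3.9}$$

Since $d=o(d/h)$, the upper bound in (3.8) follows.

For the lower bound, fix $F\in\mathcal F(M)$ with $F(x)=p$, $f(x)>0$, and $f''=M$ near $x$. Its bias is $(1+o(1))M\mu h^2/2$. By the dual description of total variation, there is a smooth, compactly supported $\psi$ with $|\psi|\le1$ and $\int K(-u)\psi'(u)\,du\ge(1-\eta)V$. Let

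$$G(y)=F(y)+(1-\eta)s(p)\,d\,\psi\Big(\frac{y-x}h\Big).$$

Since $d/h\to0$, both $G$ and $2F-G$ are distribution functions for large $n$. Lemma 2.4 gives $\mathbb P\in\mathcal W_n(F,g_n)$ with $\mathbb P\ge3\alpha_nQ_n(G)$. By (2.1), almost surely under $Q_n(G)$ we have $F_n(x)=p+O(d)$ and

$$\tilde f_n(x)-f(x)\ge(1-\eta)^2\frac{Vs(p)d}h+(1+o(1))\frac{M\mu h^2}2-\frac V{nh}.$$

The last term is $o(d/h)$. Using (3.9) and letting $\eta\to0$ proves (3.8).

The minimum of the right side of (3.8) is $\frac32(Vs(p)d)^{2/3}(M\mu)^{1/3}/(1-p)$. Since $C_2=(9/8)^{1/3}$, this is the stated value.

Lastly, $V\ge2\|K\|_\infty$. Among densities bounded by $\|K\|_\infty$, the second moment is uniquely minimized by the centred uniform density of that height. Hence $\mu\ge1/(12\|K\|_\infty^2)$, which gives $3V^2\mu\ge1$ and the case of equality. $\square$

The factor $3V^2\mu$ equals $27/20$ for the kernel of Epanechnikov (1969) and $6/\pi$ for the Gaussian kernel. At the same value of $\log(g_n/\alpha_n)$, they need asymptotically 35% and about 91% more observations than the rectangular kernel to guarantee the same pointwise accuracy.

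## Conclusion

For Hölder densities and subexponential dominating coefficients, optimal hazard estimation from a WOD sample, away from the tails of $F$, reduces to differentiating a function observed with bounded error. This gives the exact minimax constants and the exact price of adaptation at a point. For a bounded second derivative, it identifies the rectangular kernel as pointwise optimal.

The lower bounds concern identically distributed WOD observations. We have proved that strict stationarity leaves the complete convergence constant unchanged when $\delta=0$. For $\delta>0$ our least favourable sequences are not stationary, and we make no such claim.

## References

Bakushinskii, A. B. 1984. Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion, *USSR Computational Mathematics and Mathematical Physics* **24**(4): 181–182.

Boucheron, S., Lugosi, G. and Massart, P. 2013. *Concentration Inequalities*, Oxford University Press.

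Cai, T. T. and Low, M. G. 2005. On adaptive estimation of linear functionals, *Annals of Statistics* **33**: 2311–2343.

Donoho, D. L. 1994. Asymptotic minimax risk for sup-norm loss: solution via optimal recovery, *Probability Theory and Related Fields* **99**: 145–170.

Epanechnikov, V. A. 1969. Non-parametric estimation of a multivariate probability density, *Theory of Probability and Its Applications* **14**: 153–158.

Hsu, P. L. and Robbins, H. 1947. Complete convergence and the law of large numbers, *Proceedings of the National Academy of Sciences* **33**: 25–31.

Kolmogorov, A. N. 1939. On inequalities between upper bounds of consecutive derivatives of an arbitrary function on an infinite interval, *Uchenye Zapiski Moskovskogo Universiteta* **30**: 3–16.

Korostelev, A. P. 1993. An asymptotically minimax regression estimator in the uniform norm up to exact constant, *Theory of Probability and Its Applications* **38**: 737–743.

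Korostelev, A. and Nussbaum, M. 1999. The asymptotic minimax constant for sup-norm loss in nonparametric density estimation, *Bernoulli* **5**: 1099–1118.

Li, Y., Zhou, Y. and Liu, C. 2018. On the convergence rates of kernel estimator and hazard estimator for widely dependent samples, *Journal of Inequalities and Applications*, doi:10.1186/s13660-018-1659-1.

McKay, M. D., Beckman, R. J. and Conover, W. J. 1979. A comparison of three methods for selecting values of input variables in the analysis of output from a computer code, *Technometrics* **21**: 239–245.

Rosenblatt, M. 1956. Remarks on some nonparametric estimates of a density function, *Annals of Mathematical Statistics* **27**: 832–837.

Shen, A., Tao, H. and Wang, X. 2020. The asymptotic properties for the estimators of the survival function and failure rate function based on WOD samples, *Statistical Papers* **61**(6): 2671.

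Stechkin, S. B. 1967. Best approximation of linear operators, *Mathematical Notes* **1**: 91–99.

Wang, K., Wang, Y. and Gao, Q. 2013. Uniform asymptotics for the finite-time ruin probability of a dependent risk model with a constant interest rate, *Methodology and Computing in Applied Probability* **15**: 109–124.

Watson, G. S. and Leadbetter, M. R. 1964. Hazard analysis I, *Biometrika* **51**: 175–184.

Wu, Y. and Wang, X. 2022. Uniformly complete consistency of frequency polygon estimation for dependent samples and an application, *Statistics* **56**(6): 1270.

Zeblah, A. and Benaissa, S. New tail probability inequalities for widely orthant dependent random variables sequence, application to hazard estimator.
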